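# The Worst-Case Size of Linear and Semidefinite Formulations for Network Fortification

Claude

*Autonomous unpublished manuscript*

We study the fortification model of Hien, Sim, and Xu, in which an operator protects or expands the $m$ arcs of a directed network, one of $K$ demand scenarios occurs, and an interdictor destroys up to $R$ arcs. The model is convex, and it becomes a linear program of size $O(Km^{R+1})$ if a separate flow is written for every scenario and attack. We show that this enumeration is essentially optimal in the worst case. For every fixed $R\ge1$ and $\delta>0$, and for $K$ polynomially bounded in $m$, there are single-commodity networks on which every linear or semidefinite formulation that serves all fortification costs has size at least $Km^{R+1-\delta}$. The bound is unconditional. It holds even if the formulation may misjudge the budget needed to avoid shortfalls by a small power of $m$. Under the randomized strong exponential time hypothesis, the same construction shows that the interdiction subproblem cannot be solved in time $O(m^{R+1-\delta})$.

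*Key words:* Fortification model; random demand; extended formulations; semidefinite programming; lower bounds.

## 1. Introduction

An operator who fortifies a network must anticipate which demand will materialize, which arcs an adversary will destroy, and how the flow can then be rerouted. Hien et al. (2020) combine these concerns in a defender–attacker–defender model with divisible fortification. They prove that its objective is convex and minimize it by stochastic approximation. Every iteration solves a mixed-integer program, which is the main computational burden of their method.

Convexity suggests that one might do better by collapsing the three levels into a single linear or conic program. One such program is always available: it has a copy of the flow variables for each demand scenario and each attack (see, e.g., Bentz et al. 2018 for this device in survivable network design). With $K$ scenarios, $m$ arcs, and a fixed attack budget $R$, its size is $O(Km^{R+1})$. This is out of reach for the larger experiments of Hien et al. (2020), which have $R=5$ and thousands of arcs. We ask how much a better formulation could save.

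Two lines of research bear on this question. The first concerns the *hardness of interdiction*. Wood (1993) proves that flow interdiction is NP-hard, Chestnut and Zenklusen (2017) study its approximability, and Boggio Tomasaz et al. (2024) locate games with indivisible fortification in the polynomial hierarchy. These results let the attack budget grow. Altner et al. (2010) exhibit large integrality gaps, but only for particular relaxations.

The second line concerns *extended formulations*. Fiorini et al. (2015) and Lee et al. (2015) prove superpolynomial lower bounds for linear and semidefinite descriptions of the cut polytope. Kothari and Lin (2026) obtain exponential semidefinite bounds for constraint satisfaction problems. Kwan et al. (2022) construct low-dimensional polytopes for which no linear formulation is much smaller than the list of vertices. These works do not determine the degree of the polynomial needed for fortification with a given $R$. We know of no earlier superlinear bound for $R=1$.

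The contributions of this paper are as follows. Throughout, $R\ge1$ and $\delta>0$ are fixed.

(i) *Size of formulations:* For polynomially bounded $K$, there are instances on which every linear or semidefinite formulation of the plans with zero shortfall has size at least $Km^{R+1-\delta}$. Scenarios, attacks, and flows thus exact their full price simultaneously.

(ii) *Approximation:* The bound persists for formulations that only estimate the required budget within a factor $m^\gamma$ for every cost vector, where $\gamma>0$ is a small constant. This covers both relaxations and conservative approximations.

(iii) *Time per iteration:* Under the randomized strong exponential time hypothesis, the subproblem of Hien et al. (2020) cannot be solved in time $O(m^{R+1-\delta})$. Enumerating attacks takes time $m^{R+1+o(1)}$ on polynomially bounded integer data.

The central ingredient is a network in which each attacked arc, and also the location of the shortfall, represents a choice among nearly $m$ alternatives. The model does not force the interdictor to pick one arc from each of $R$ groups, and a gadget for every pair of alternatives would square the size of the network. We overcome this by adapting the Reed–Solomon gadget that Karthik and Manurangsi (2020) use for closest-pair problems. The semidefinite argument follows the strategy of Lee et al. (2015) and uses the parity systems of Grigoriev (2001). For $R=1$, result (iii) is close to the lower bounds of Krauthgamer and Trabelsi (2018) for computing many maximum flows.

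Section 2 defines the model and its formulations. Section 3 constructs the network, Section 4 states the lower bounds, and Section 5 concludes. All proofs are in Appendix A.

## 2. The fortification model and its formulations

### 2.1. Network description

Consider a directed network with $m$ arcs, nominal capacities $c$, and no isolated nodes. Its nodes are sources, transshipment nodes, or demand nodes, and demand nodes have no outgoing arcs. A *plan* belongs to

$$\mathcal P=\{y=(y^{(1)},y^{(2)})\in\mathbb R^{2m}:\ 0\le y^{(1)}\le c,\ y^{(2)}\ge0\},$$

where $y^{(1)}$ is protected capacity and $y^{(2)}$ is additional capacity. An *attack* is a set of at most $R$ arcs. Arc $a$ is left with capacity $\bar c_a=y^{(1)}_a+y^{(2)}_a$ if it is attacked, and with $\bar c_a=c_a+y^{(2)}_a$ otherwise.

Let $\rho(y,\xi)$ be the unmet demand under the worst attack and the best rerouting, given the demand vector $\xi$. By the max-flow min-cut theorem,

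$$\rho(y,\xi)=\max_{\text{attacks}}\ \max_{T}\Big\{\xi(T)-\sum_{a\text{ enters }T}\bar c_a\Big\},\tag{1}$$

where $T$ ranges over node sets containing no source and $\xi(T)$ is the demand in $T$. We call the expression in braces the *deficit* of $T$.

Demand takes the values $\xi^1,\dots,\xi^K$ with positive probabilities. Given unit costs $e\ge0$, a budget $M$, and a convex, strictly increasing disutility $u$, the operator solves

$$\min\{f(y):=\mathbb E[u(\rho(y,\xi))]\ :\ y\in\mathcal P,\ e\cdot y\le M\}.\tag{2}$$

The set of *safe* plans and the least budget that buys one are

$$Y_0=\{y\in\mathcal P:\rho(y,\xi^1)=\dots=\rho(y,\xi^K)=0\},\qquad M^*(e)=\min_{y\in Y_0}e\cdot y .$$

### 2.2. Formulations

A *formulation of size $N$* is a description of a set as

$$Z=\{y:\ \text{there is }w\text{ with }A(y,w)=0,\ L(y,w)\succeq0\},\tag{3}$$

where $A$ and $L$ are affine and $L$ takes values in the symmetric $N\times N$ matrices. Auxiliary variables and equations are not counted. A linear program with $N$ inequalities has size $N$, and so does a second-order cone program whose cones have total dimension $N$. The coefficients may depend arbitrarily on the network, the scenarios, and $R$.

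For $\alpha\ge1$, a formulation is *$\alpha$-accurate* if

$$M^*(e)/\alpha\ \le\ \inf_{y\in Z}e\cdot y\ \le\ \alpha M^*(e)\qquad\text{for all }e\ge0.\tag{4}$$

As usual for extended formulations, one feasible region must serve all cost vectors. Otherwise it could consist of a precomputed optimal plan.

Writing a feasible flow for each scenario and attack describes $Y_0$ exactly with $O(Km^{R+1})$ linear inequalities. If $u$ is piecewise linear with a bounded number of pieces, the same count suffices for the epigraph of $f$.

## 3. A network with many independent choices

### 3.1. Plays and tables

Write $[k]=\{1,\dots,k\}$. Fix positive integers $h,k,n,t$ and sets $I_1,\dots,I_n\subseteq[k]$ of size $t$. Put $H=Rh+k+3$, let $q\ge H$ be prime, and let $\Xi$ be the set of $q^h$ polynomials of degree less than $h$ over $\mathbb F_q$.

Suppose we are given maps $\omega_0:[K]\to\mathbb F_q^k$ and $\omega_1,\dots,\omega_{R+1}:\Xi\to\mathbb F_q^k$. A *play* is a tuple $x=(x_0,\dots,x_{R+1})\in[K]\times\Xi^{R+1}$, and its *word* is

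$$\omega(x)=\sum_{j=0}^{R+1}\omega_j(x_j).$$

In the network, $x_0$ will be the scenario, $x_1,\dots,x_R$ the attack, and $x_{R+1}$ a customer.

A *table* $\psi$ assigns a number $\psi(l,a)\ge0$ to each $l\in[n]$ and $a\in\mathbb F_q^{I_l}$. Its value on a play is

$$\Psi(x)=\sum_{l=1}^n\psi\big(l,\omega(x)|_{I_l}\big).$$

For $1\le j<j'\le R$, choose a monic polynomial $\tau_{jj'}$ of degree $H$, called a *shift*. The tuple $(x_1,\dots,x_R)$, and any play containing it, is *aligned* if each polynomial $x_{j'}-x_j+\tau_{jj'}$ has $H$ distinct roots in $\mathbb F_q$. With independent uniform shifts, any given tuple is aligned with probability

$$\Big(\tbinom qH q^{-H}\Big)^{\binom R2}\ \ge\ p_0:=H^{-H\binom R2}.\tag{5}$$

The bound $p_0$ does not depend on $q$.

### 3.2. Construction

Define the positive integers

$$\sigma=(R-1)q+k+2,\qquad U=R\sigma-\tbinom R2H,\qquad \Gamma=nq^h(q^{tR}-1),$$

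$$W=nq^{h+t(R+1)}+q^h,\qquad P=2RW,\qquad \Lambda=q^h(PU+\Gamma)+W.$$

A *link* from one node to another consists of $R+1$ two-arc paths with private midpoints and with capacity $\Lambda$ on every arc. No attack can sever a link. Besides one source and the midpoints, the network has the following nodes.

1. *Depots* are transshipment nodes, each fed from the source by an arc of capacity $P$. There are three kinds:
   - two reserve depots for each $j\in[R]$;
   - a symbol depot $(j,i,a)$ for each $j\in[R]$, $i\in[k]$, and $a\in\mathbb F_q$;
   - a point depot $(j,j',z,z')$ for each $1\le j<j'\le R$ and $z,z'\in\mathbb F_q$.

2. *Targets* are demand nodes $(j,p)$ with $j\in[R]$ and $p\in\Xi$. The demand is $PU/R+\Gamma$ if $j=1$, and $PU/R$ otherwise. Each target has a *direct arc* of capacity $\Lambda$ from the source. It also receives a link from each of the $\sigma$ depots in its *territory*, which consists of
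   - the two reserve depots of $j$;
   - the symbol depots $(j,i,\omega_j(p)_i)$ for $i\in[k]$;
   - the point depots $(j,j',z,p(z))$ for $j'>j$ and $z\in\mathbb F_q$;
   - the point depots $(j',j,z,p(z)+\tau_{j'j}(z))$ for $j'<j$ and $z\in\mathbb F_q$.

3. *Customers* are demand nodes $p\in\Xi$ with demand $1$.

4. *Gates* are transshipment nodes $(p,l,a_0,\dots,a_R)$ with $p\in\Xi$, $l\in[n]$, and $a_j\in\mathbb F_q^{I_l}$. A gate is fed from the source by an arc of capacity $1$. It has an *outlet* arc of nominal capacity $0$ to customer $p$. It also has a link to every symbol depot $(j,i,a)$ with $j\in[R]$, $i\in I_l$, and $a\ne(a_j)_i$.

5. *Drains* are demand nodes, one per gate, each receiving a link from its gate. In scenario $x_0$, the demand of a drain is $0$ if $a_0=\omega_0(x_0)|_{I_l}$, and $1$ otherwise.

Finally, every reserve depot has a link to every customer and every drain.

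For a table $\psi$, let $y(\psi)$ be the plan that adds capacity

$$\psi\big(l,\ a_0+\dots+a_R+\omega_{R+1}(p)|_{I_l}\big)$$

to the outlet of gate $(p,l,a_0,\dots,a_R)$ and does nothing else.

A target that loses its direct arc must draw on its territory. This causes trouble only when $R$ attacked targets have the smallest possible joint territory, which happens exactly for aligned tuples. The targets and drains then absorb the supply of all but $n$ gates per customer, and those gates read the entries of $\psi$ that make up $\Psi(x)$.

**Proposition 1.** *Let $\beta=h+t(R+1)+1$. The following statements hold, with implied constants depending only on $R,h,k,n,t$.*

(a) *The network is acyclic, has $\Theta(q^\beta)$ arcs, and has integer data of magnitude $O(q^{\beta+h})$. Without attack or fortification, it meets the demand in every scenario.*

(b) *For every table $\psi$ and scenario $x_0$,*

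$$\rho(y(\psi),\xi^{x_0})=\max_{(x_1,\dots,x_R)\text{ aligned}}\ \sum_{x_{R+1}\in\Xi}\max\{1-\Psi(x),0\},$$

*where an empty maximum is $0$.*

(c) *For every aligned play $x$ there is a zero–one vector $e^x$ such that $e^x\cdot y\ge1-\rho(y,\xi^{x_0})$ for all $y\in\mathcal P$, and $e^x\cdot y(\psi)=\Psi(x)$ for all tables $\psi$.*

## 4. Lower bounds

### 4.1. Signed averages

We will show that a small formulation cannot exclude a certain *signed* average of safe plans, although that average is far from safe. The signs come from an unsatisfiable parity system.

Let $n\ge3$ be odd and $k=\binom n2$. Identify $[k]$ with the edges of the complete graph on $[n]$, and let $I_l$ be the set of edges at vertex $l$. For $z\in\{\pm1\}^k$, write $\chi_S(z)=\prod_{i\in S}z_i$ and

$$V(z)=\sum_{l=1}^n\frac{1+\chi_{I_l}(z)}2 .$$

Expectations over sign vectors are uniform. The next proposition is a special case of the construction of Grigoriev (2001).

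**Proposition 2.** *We have $1\le V\le n$. There is a function $D:\{\pm1\}^k\to[-2^n,2^n]$ such that $\mathbb E D=1$, $\mathbb E[DV]=0$, and $\mathbb E[Dg^2]\ge0$ for every real polynomial $g$ of degree at most $n^2/11$.*

For a sign array $b\in\{\pm1\}^{[k]\times\mathbb F_q}$ and a word $\omega\in\mathbb F_q^k$, put $b_\omega=(b_{i,\omega_i})_{i\in[k]}$.

**Proposition 3.** *Let $D:\{\pm1\}^k\to[-\Delta,\Delta]$ satisfy $\mathbb ED=1$ and $\mathbb E[Dg^2]\ge0$ for all $g$ of degree at most $d$. Let $\mathcal C\subseteq\mathbb F_q^k$ be a set of words, any two of which agree in at most $d$ positions. For each sign array $b$, let $B(b)$ be a positive semidefinite matrix of order $N$. Suppose that $0<\theta<1$ and*

$$|\mathcal C|\ge N\Big(\frac{48\Delta}{\theta}\Big)^2(k\ell)^{d+1},\qquad\text{where }\ \ell=\Big\lceil\frac{32\Delta}\theta\ln\frac{16\Delta N}\theta\Big\rceil.\tag{6}$$

*Then there are a word $\omega\in\mathcal C$ and a probability distribution $\mu$ such that*

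$$(1-\theta)\,\mathbb E[D(b_\omega)B(b)]+\theta\sum_b\mu(b)B(b)\succeq0 .$$

The proof uses the low-degree approximation and degree reduction steps of Lee et al. (2015). Their Theorem 1.8 leaves a gap of about a factor of two between its lower and upper exponents, whereas we need (6) to be nearly linear in $N$. We therefore prove this version in full, without claiming priority for it as a general tool.

### 4.2. The size of formulations

**Theorem 1.** *Fix an integer $R\ge1$ and real numbers $\kappa\ge0$ and $0<\delta<1$. There is $\gamma>0$ such that, for all sufficiently large $m$ and all $1\le K\le m^\kappa$, some instance with $m$ arcs and $K$ scenarios has no $m^\gamma$-accurate formulation of size less than*

$$Km^{R+1-\delta}.$$

*The network is acyclic, has one source, has integer capacities and demands at most $m^2$, and meets every scenario when it is not attacked.*

Thus a smaller conservative approximation overspends by more than a factor $m^\gamma$ for some cost vector, and a smaller relaxation underestimates the budget by that factor. Already for one attacked arc and deterministic demand, nearly quadratic size is necessary.

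The proof also limits reformulations of the objective and of the mixed-integer subproblem in Hien et al. (2020, Theorem 1).

**Corollary 1.** *The following statements hold for the instances of Theorem 1.*

(a) *For every convex, strictly increasing $u$, any formulation of the epigraph of $f$ on $\mathcal P$ has size at least $Km^{R+1-\delta}$.*

(b) *Let $K=1$ and $\rho=\rho(\cdot,\xi^1)$. Suppose $\tilde\rho:\mathcal P\to\mathbb R$ satisfies $|\tilde\rho-\rho|\le1/3$, or satisfies $\rho/C\le\tilde\rho\le C\rho$ for some finite $C\ge1$. Then any formulation of its epigraph has size at least $m^{R+1-\delta}$.*

(c) *Let $K=1$. Suppose $\rho(y,\xi^1)$ is the value of a mixed-integer linear maximization problem with $s$ binary variables and $N$ inequalities, in which $y$ enters only the objective and does so affinely. Then $2^s(N+1)+3m\ge m^{R+1-\delta}$.*

### 4.3. The time per iteration

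The *randomized strong exponential time hypothesis* (cf. Impagliazzo and Paturi 2001) states that for every $\varepsilon>0$ there is a clause width for which satisfiability on $\nu$ variables has no bounded-error algorithm with running time $O(2^{(1-\varepsilon)\nu})$.

**Theorem 2.** *Assume this hypothesis, and fix $R\ge1$ and $0<\delta<1$. No bounded-error algorithm decides whether $\rho(y,\xi)>0$ in time $O(m^{R+1-\delta})$, even on acyclic single-source networks where $c$, $y$, and $\xi$ have integer entries at most $m^2$.*

Chen et al. (2022) compute a maximum flow with polynomially bounded integer capacities in time $m^{1+o(1)}$. Applying their algorithm to each attack shows that the exponent $R+1$ is attained.

All of these bounds also apply to the partial interdiction model of Hien et al. (2020). The shortfall is convex in the fractional attack vector, and the polytope $\{v\in[0,1]^m:\sum_av_a\le R\}$ has integral vertices, so $\rho$ is unchanged.

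## 5. Conclusion

For a fixed attack budget and polynomially many scenarios, writing one flow per scenario and attack is optimal in the worst case, up to a factor $m^\delta$. Neither semidefinite constraints nor a constant-factor error in the budget improves the exponent. This supports methods that, like that of Hien et al. (2020), sample scenarios and generate attacks only as they are needed.

Our networks are directed, they rely on additional capacity, and their shortfalls are small relative to total demand. The results do not settle the formulation size for undirected networks, for protection alone, or for errors proportional to total demand.

## Appendix

## A. Technical proofs

### A.1. Proof of Proposition 1

(a) Apart from midpoints, all arcs and links go forward in the order source, gates, depots, demand nodes. There are $nq^{\beta-1}$ gates, each with $\Theta(q)$ links. The other parts contribute $O(q^{\beta-1}+q^{h+1}+q^2)$ arcs. All data are at most $\Lambda=O(q^{\beta+h})$.

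Customers and drains together demand at most $W\le P$, so one reserve depot can serve them all. Targets can use their direct arcs. Note also that total demand is at most $\Lambda$.

(b) *Step 1: overlaps of territories.* Two distinct targets with the same index $j$ share at most $(R-1)(h-1)+k+2<H$ depots. Targets $(j,p)$ and $(j',p')$ with $j<j'$ share one depot for each root of $p'-p+\tau_{jj'}$, and hence at most $H$ depots. The territories of $r\le R$ distinct targets therefore cover at least

$$r\sigma-\tbinom r2H=\frac{rU}R+\frac{r(R-r)H}2\tag{7}$$

depots.

For $r=R$, equality requires every pair to share $H$ depots. The targets must then be $(1,x_1),\dots,(R,x_R)$ for an aligned tuple. Conversely, such targets cover exactly $U$ depots, because no depot lies in three of their territories.

*Step 2: sets with positive deficit.* Call $T$ *closed* if it contains the tail of every link whose head it contains. If $T$ is not closed, an unattacked arc of capacity $\Lambda$ enters it, so its deficit is at most $0$. If $T$ is closed, we place each midpoint on the same side as the head of its link. Then no arc of a link enters $T$, and the deficit does not decrease.

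Consider the plan $y(\psi)$, an attack, and a closed set $T$ with positive deficit. The direct arc of every target in $T$ must be attacked. Suppose $T$ contains $r\le R$ targets and $E$ depots. Since $\Gamma\le W$, its demand is at most

$$rPU/R+R\Gamma+W\le rPU/R+P.$$

At most $R-r$ of the source arcs feeding depots are attacked, so the entering capacity is at least $P(E-R+r)$. A positive deficit therefore requires

$$E<rU/R+(R-r)+1.\tag{8}$$

- If $r=0$, then $T$ contains a customer or a drain. It therefore contains all $2R\ge R+1$ reserve depots, contradicting (8).
- If $0<r<R$, then (7) and $H\ge4$ give $E\ge rU/R+2(R-r)$, again contradicting (8).
- If $r=R$, then (7) and (8) give $E=U$.

Hence the targets in $T$ form an aligned tuple, the depots in $T$ are exactly those of their territories, and the attack consists of their direct arcs.

*Step 3: the largest deficit for an aligned tuple.* Fix these targets and depots, and this attack. Their contribution to the deficit is $(PU+\Gamma)-PU=\Gamma$. All reserve depots are in $T$, so their links place no restriction on customers or drains.

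For a gate $(p,l,a_0,\dots,a_R)$, call $a_j$ *correct* if $a_j=\omega_j(x_j)|_{I_l}$. We account for each gate together with its drain and outlet.

1. Suppose $a_0$ is incorrect. The drain has demand $1$, but including it forces the gate into $T$ at a cost of $1$. The best contribution is $0$, attained by including both.
2. Suppose $a_0$ is correct and some other $a_j$ is incorrect. The drain has no demand. The gate is linked to a symbol depot in $T$, so it lies in $T$ and contributes $-1$. There are exactly $\Gamma$ such gates.
3. Suppose all $a_j$ are correct, in which case we call the gate *open*. Its drain has no demand, and it is linked to no depot in $T$, so it may lie on either side. Each customer $x_{R+1}$ has one open gate for each $l$, with outlet capacity $\psi_l=\psi(l,\omega(x)|_{I_l})$. The best contribution is $-\min\{1,\psi_l\}$ if the customer is in $T$, and $0$ otherwise.

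The second class cancels the term $\Gamma$. The customers can be chosen independently, and the best contribution of each one is

$$\max\Big\{1-\sum_l\min\{1,\psi_l\},\,0\Big\}=\max\{1-\Psi(x),0\}.$$

Together with (1), this proves (b).

(c) Attack the direct arcs of $(1,x_1),\dots,(R,x_R)$. Let $T$ consist of these targets, their territories, all gates that are not open, all drains with positive demand, the customer $x_{R+1}$, and the corresponding midpoints. By Step 3, its deficit under the zero plan is $1$.

Let $e^x$ indicate the coordinates $y^{(2)}_a$ of arcs entering $T$ and the coordinates $y^{(1)}_a$ of attacked arcs. Under any plan $y$ the deficit is $1-e^x\cdot y$, so (1) gives the required inequality. The only outlets entering $T$ are those of the $n$ open gates of $x_{R+1}$. Hence $e^x\cdot y(\psi)=\Psi(x)$. □

### A.2. Proof of Proposition 2

Every edge has two ends, so $\prod_l\chi_{I_l}=1$. Since $n$ is odd, the factors cannot all equal $-1$. Thus $1\le V\le n$.

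For $J\subseteq[n]$, let $\partial J$ be the set of edges with exactly one end in $J$. Every cut, including the empty one, equals $\partial J$ for a unique $J$ with $|J|<n/2$. Define

$$D=\sum_{|J|<n/2}(-1)^{|J|}\chi_{\partial J}.$$

Then $|D|\le2^n$ and $\mathbb ED=1$. Also $\mathbb E[D\chi_{I_l}]=-1$ for each $l$, so $\mathbb E[DV]=0$.

Among edge sets of size at most $n^2/11$, call $S$ and $S'$ equivalent if $S\triangle S'$ is a cut, and let $J(S,S')$ be its smaller side. This cut has at most $2n^2/11<3n^2/16$ edges, so $|J(S,S')|<n/4$.

Choose a representative $S_0$ in each class, and put $\epsilon_S=(-1)^{|J(S,S_0)|}$. For $S$ and $S'$ in that class, the set $J(S,S_0)\triangle J(S',S_0)$ has fewer than $n/2$ vertices and has cut $S\triangle S'$. It therefore equals $J(S,S')$. Consequently, $\mathbb E[D\chi_S\chi_{S'}]$ is $\epsilon_S\epsilon_{S'}$ for equivalent sets and $0$ otherwise. For $g=\sum_Sg_S\chi_S$ of degree at most $n^2/11$, we obtain

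$$\mathbb E[Dg^2]=\sum_{\text{classes}}\Big(\sum_{S\text{ in the class}}\epsilon_Sg_S\Big)^2\ge0.\qquad\square$$

### A.3. Proof of Proposition 3

Note that $\Delta\ge1$. We write $\mathbb E$ for the average over $b$ and $\mathbb E_\omega$ for the average over $\mathcal C$.

*Step 1: normalization.* The claim is trivial if all $B(b)$ vanish. Otherwise restrict them to the range of $\mathbb EB$, which contains all their ranges. Condition (6) remains true when $N$ decreases, so we may assume $\mathbb EB\succ0$.

Let $\bar B$ maximize the determinant over the convex hull of the matrices $B(b)$. Differentiating $\log\det$ toward $B(b)$ gives $\operatorname{tr}(\bar B^{-1}B(b))\le N$, and hence $B(b)\preceq N\bar B$. Choose $\mu$ with $\sum_b\mu(b)B(b)=(\bar B+\mathbb EB)/2$. After a common congruence, this matrix is $I$, and

$$\mathbb EB\preceq2I,\qquad B(b)\preceq2NI.$$

Suppose the conclusion fails for this $\mu$ and every $\omega\in\mathcal C$. Then there are unit vectors $v_\omega$ with

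$$\mathbb E[D(b_\omega)\,v_\omega^\top B(b)v_\omega]<-\theta .$$

Put $C=\mathbb E_\omega[v_\omega v_\omega^\top]+I/N$, which has trace $2$, and let $a_\omega=C^{-1/2}v_\omega$. Then

$$|a_\omega|^2\le N,\qquad\mathbb E_\omega[a_\omega a_\omega^\top]\preceq I.\tag{9}$$

Define $Q(b)=C^{1/2}B(b)C^{1/2}$ and $F(b)=-\mathbb E_\omega[D(b_\omega)a_\omega a_\omega^\top]$. These matrices satisfy

$$\mathbb E\operatorname{tr}Q\le4,\qquad 0\preceq Q\preceq4NI,\qquad-\Delta I\preceq F\preceq\Delta I,\qquad\mathbb E\operatorname{tr}(FQ)>\theta.\tag{10}$$

*Step 2: a square of low degree.* Let $\zeta$ be the expected number of eigenvalues of $F(b)$ exceeding $\theta/8$. Evaluating the trace in an eigenbasis of $F(b)$ and using (10) gives $\theta<\theta/2+4\Delta N\zeta$. Thus $\zeta>\theta/(8\Delta N)$.

Put $G=(I+F/\Delta)^\ell$ and $s=\theta/(16\Delta)$. By considering the eigenvalues above $\theta/8$ and those below $\theta/16$, we find

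$$\mathbb E\operatorname{tr}\Big[\Big(F-\frac\theta{16}I\Big)G^2\Big]\ \ge\ \frac{\theta\zeta}{16}(1+2s)^{2\ell}-2\Delta N(1+s)^{2\ell}.$$

The right side is positive, because

$$\Big(\frac{1+2s}{1+s}\Big)^{2\ell}\ge \exp(s\ell)\ge\Big(\frac{16\Delta N}\theta\Big)^2 .$$

Writing $\Phi=\mathbb E\operatorname{tr}G^2$, we conclude that $\Phi>0$ and

$$\frac{\theta\Phi}{16}<\mathbb E\operatorname{tr}(FG^2)=-\mathbb E_\omega\mathbb E\big[D(b_\omega)|Ga_\omega|^2\big].\tag{11}$$

*Step 3: degree reduction.* The entries of $F$ have degree at most $k$ in $b$. Hence $G=\sum_{|S|\le k\ell}G_S\chi_S(b)$, and $\Phi=\sum_S\|G_S\|_{\mathrm F}^2$ in the Frobenius norm.

Write $Ga_\omega=g_\omega+g'_\omega$, where $g'_\omega$ collects the monomials containing more than $d$ of the variables in $b_\omega$. Once all other variables are fixed, each coordinate of $g_\omega$ has degree at most $d$ in $b_\omega$. Therefore $\mathbb E[D(b_\omega)|g_\omega|^2]\ge0$.

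Let $\|g\|^2=\mathbb E|g|^2$. The two parts are orthogonal, so each has norm at most $\|Ga_\omega\|$. It follows that

$$-\mathbb E\big[D(b_\omega)|Ga_\omega|^2\big]\le\Delta\big(2\|g_\omega\|\|g'_\omega\|+\|g'_\omega\|^2\big)\le3\Delta\|Ga_\omega\|\|g'_\omega\|.\tag{12}$$

Any $d+1$ variables belong to $b_\omega$ for at most one $\omega\in\mathcal C$. Each monomial therefore contributes to $g'_\omega$ for at most $(k\ell)^{d+1}$ words. By (9),

$$\mathbb E_\omega\|Ga_\omega\|^2\le\Phi,\qquad\mathbb E_\omega\|g'_\omega\|^2\le\frac{N(k\ell)^{d+1}}{|\mathcal C|}\,\Phi .$$

Averaging (12), applying the Cauchy–Schwarz inequality, and using (11) gives

$$\frac\theta{16}<3\Delta\sqrt{\frac{N(k\ell)^{d+1}}{|\mathcal C|}},$$

which contradicts (6). □

### A.4. Proof of Theorem 1

*Step 1: parameters.* Use the sets $I_l$ of Section 4.1, so that $k=\binom n2$ and $t=n-1$. Put

$$h=\lfloor n^{3/2}\rfloor,\qquad\beta=h+t(R+1)+1,\qquad h_0=\lceil\kappa\beta\rceil+1,\qquad d=(R+1)h+h_0-1.$$

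As $n$ grows, $d=O(n^{3/2})$ and $h/\beta\to1$. Fix an odd $n\ge3$ such that

$$d\le n^2/11,\qquad(R+1)h/\beta\ge R+1-\delta/2.$$

Set $\gamma=\delta/(8(d+3))$ and $\alpha=m^\gamma$. Implied constants below depend only on $R,\kappa,\delta$.

For large $m$, let $q$ be the largest prime for which the network has at most $m$ arcs. Bertrand's postulate gives $m=\Theta(q^\beta)$. Reach exactly $m$ arcs by adding zero-capacity arcs from the source to new nodes with zero demand, which does not change $\rho$. For large $m$, all data are at most $m^2$, and $K\le q^{h_0}$.

*Step 2: the words.* Identify the scenarios with $K$ distinct polynomials of degree less than $h_0$. For $i\in[k]\subset\mathbb F_q$, define

$$\omega_0(p)_i=i^{(R+1)h}p(i),\qquad\omega_j(p)_i=i^{(j-1)h}p(i)\quad(1\le j\le R+1).$$

Then $\omega(x)$ lists the values of a polynomial of degree at most $d$, whose coefficients are those of $x_1,\dots,x_{R+1},x_0$ in succession. As in the designs of Nisan and Wigderson (1994), the words of distinct plays agree in at most $d<k$ positions.

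By (5), some choice of shifts aligns at least a fraction $p_0$ of the plays. Fix such shifts, and let $\mathcal C$ be the set of words of aligned plays. Then

$$|\mathcal C|\ge p_0Kq^{(R+1)h}=\Omega(Km^{R+1-\delta/2}).\tag{13}$$

*Step 3: safe plans.* For each sign array $b$, define

$$\psi_b(l,a)=\frac12\Big(1+\prod_{i\in I_l}b_{i,a_i}\Big),\qquad y^b=y(\psi_b).$$

The value of $\psi_b$ on a play $x$ is $V(b_{\omega(x)})\ge1$. By Proposition 1, $y^b$ is safe, and every aligned play satisfies

$$e^x\cdot y^b=V(b_{\omega(x)}),\qquad M^*(e^x)\ge1.\tag{14}$$

Consequently, an $\alpha$-accurate formulation $Z$ has the two properties

$$\inf_{z\in Z}e\cdot z\le\alpha\,e\cdot y^b\quad\text{for all }e\ge0\text{ and all }b,\tag{15}$$

$$e^x\cdot z\ge1/\alpha\quad\text{for all }z\in Z\text{ and all aligned }x.\tag{16}$$

We show that no formulation of size $N<Km^{R+1-\delta}$ has both.

*Step 4: a signed average.* Suppose that one does. Put $\eta=1/(8\alpha m)$ and $\theta=1/(2\alpha^2n)$.

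For each $b$ there is $z^b\in Z$ with $z^b\le\alpha y^b+\eta\mathbf1$. Otherwise a hyperplane would separate the nonempty convex set $Z$ from $\{z:z<\alpha y^b+\eta\mathbf1\}$. Its normal $e\ne0$ would be nonnegative and would satisfy $\inf_Ze\cdot z\ge\alpha e\cdot y^b+\eta e\cdot\mathbf1$, contrary to (15).

Choose $w^b$ certifying $z^b\in Z$ in (3), and let

$$B(b)=L(z^b,w^b)\oplus\operatorname{diag}(\alpha y^b+\eta\mathbf1-z^b)\succeq0.$$

These matrices have order $N+2m\le3Km^{R+1-\delta}$. Take $D$ from Proposition 2, with $\Delta=2^n$. Then $\ell=O(\alpha^2\log m)$, and the right side of (6) is

$$O\big(Km^{R+1-\delta}\alpha^{2(d+3)}\log^{d+1}m\big)=O\big(Km^{R+1-3\delta/4}\log^{d+1}m\big).$$

By (13), condition (6) holds for large $m$. Proposition 3 supplies an aligned play $x$ and weights

$$\pi(b)=(1-\theta)2^{-kq}D(b_{\omega(x)})+\theta\mu(b)$$

with $\sum_b\pi(b)=1$ and $\sum_b\pi(b)B(b)\succeq0$.

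Let $(\hat z,\hat w)=\sum_b\pi(b)(z^b,w^b)$. Since $A$ and $L$ are affine, the first block shows that $\hat z\in Z$. The second block shows that $\hat z\le\alpha\sum_b\pi(b)y^b+\eta\mathbf1$. Using (14), $\mathbb E[DV]=0$, and $V\le n$, we obtain

$$e^x\cdot\hat z\le\alpha\theta n+2m\eta=\frac3{4\alpha}.$$

This contradicts (16). □

### A.5. Proof of Corollary 1

Fixing the last coordinate of an epigraph adds only an equation, so every sublevel set has a formulation of the same size.

(a) The sublevel set $\{f\le u(0)\}$ is $Y_0$, and Theorem 1 applies.

(b) In the multiplicative case, $\{\tilde\rho\le0\}=Y_0$. In the additive case, $Z=\{\tilde\rho\le1/3\}$ contains $Y_0$, which gives (15). On $Z$ we have $\rho\le2/3$, so Proposition 1(c) gives $e^x\cdot z\ge1/3$. Thus (16) holds once $m^\gamma\ge3$, and Step 4 of Section A.4 applies.

(c) Each feasible assignment of the binary variables leaves a linear program. By duality, the condition that its value is at most a given level can be expressed with $N$ nonnegative multipliers, some equations, and one further inequality. All of these are affine in $y$, the multipliers, and the level. Imposing this condition for every feasible assignment, together with the $3m$ inequalities of $\mathcal P$, describes the epigraph of $\rho$. Now apply (b). □

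### A.6. Proof of Theorem 2

Suppose such an algorithm exists. Choose $h$ so large that

$$(h+R+2)(R+1-\delta)=(1-\varepsilon)h(R+1)$$

with $\varepsilon>0$. Both $h$ and $\varepsilon$ depend only on $R$ and $\delta$.

We use the sparsification lemma of Impagliazzo et al. (2001). For each fixed clause width, it gives a constant $C$ such that a formula on $\nu$ variables can be rewritten as a disjunction of at most $2^{\varepsilon\nu/2}$ formulas with at most $C\nu$ clauses each, in time $2^{\varepsilon\nu/2}\operatorname{poly}(\nu)$. It therefore suffices to decide each of these formulas in time $2^{(1-\varepsilon)\nu}\operatorname{poly}(\nu)$ with exponentially small error.

Split the variables into $R+1$ nearly equal blocks. Choose a prime $q=\Theta(2^{\nu/(h(R+1))})$ large enough that $\Xi$ maps onto the assignments of each block, and fix such maps. Partition the clauses into $k$ bundles of at most $\lfloor\log_{R+2}q\rfloor$ clauses each. Since $\log q=\Theta(\nu)$, we may take $k$ to be a constant, allowing empty bundles.

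Apply Section 3 with $K=1$, $\omega_0=0$, $n=k$, $t=1$, and $I_l=\{l\}$. Let $\omega_j(p)_l$ be the integer with one base-$(R+2)$ digit for each clause of bundle $l$. That digit is $1$ if the assignment $p$ to block $j$ satisfies the clause, and $0$ otherwise.

Adding these $R+1$ integers causes neither a carry nor a reduction modulo $q$. Hence the digits of $\omega(x)_l$ show which clauses of the bundle are satisfied. Set $\psi(l,a)=0$ if all digits of $a$ corresponding to clauses of bundle $l$ are nonzero, and set $\psi(l,a)=1$ otherwise. Then $\Psi(x)$ counts the bundles containing an unsatisfied clause.

Choose the shifts at random. By Proposition 1(b), an unsatisfiable formula always gives $\rho(y(\psi),\xi^1)=0$. By (5), a satisfiable formula gives $\rho(y(\psi),\xi^1)\ge1$ with probability at least the constant $p_0$.

The network has $m=\Theta(q^{h+R+2})$ arcs, has data at most $m^2$ for large $\nu$, and can be built in time $m\operatorname{poly}(\nu)$. The assumed algorithm runs in time

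$$O(m^{R+1-\delta})=O(2^{(1-\varepsilon)\nu}).$$

Repeating the algorithm and the choice of shifts polynomially many times makes the error exponentially small. This contradicts the hypothesis. □
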